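\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Fourth-Root Lower Bound for Dynamic Recurrent Event Models with Frailties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root-$n$ theory for dynamic recurrent event models does not extend uniformly to the models with frailties. Suppose that each event multiplies the intensity by an unknown factor $\alpha$. With a gamma frailty of unknown variance, no estimator of $\alpha$ converges uniformly faster than $n^{-1/4}$. This holds under minimal repair, and under every repair scheme if a linear time trend is among the covariates. Under minimal repair the bound is attained from the first three events, even when the continuous baseline and the frailty distribution are both unspecified. We require only that $\alpha$, and a fixed fraction of the frailties, lie in a known compact subset of $(0,\infty)$. The error is of order $(n^{1/4}+n^{1/2}\Delta)^{-1}$, where $\Delta$ measures departure from a zero-inflated Poisson process. If the frailty and the number of recorded events are bounded, this order is optimal near every parameter value. The normalized baseline has the same rates when the frailty has a bounded second moment. Where $\Delta>0$, a one-step estimator of $\alpha$ is asymptotically normal at the root-$n$ rate.
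\end{abstract}

\section{Introduction and Background}

A patient who has been admitted to hospital several times is likely to be admitted again, and the same is true of machines and their breakdowns, or of drivers and their claims. There are two explanations. Each event may change the unit, or units may differ from the start in a way that is not observed. An intervention that prevents one event also prevents later ones under the first explanation, but not under the second, so it is important to separate them.

The dynamic models of Pe\~na and Hollander \cite{PH} contain both mechanisms. Their intensity combines a baseline hazard evaluated at an effective age, a factor for the accumulated events, a covariate term, and a frailty. The usual accumulation factor is $\alpha^k$ after $k$ events, and this model was fitted with a gamma frailty in \cite{PSG}. Pe\~na \cite{Pena} gave a root-$n$ limit theory for the models without frailties, and left the models with frailties as an open problem. This article shows how far that rate can be carried.

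Root-$n$ theory is available for parametric frailty distributions under identifiability and nonsingularity conditions \cite{Murphy,Parner,ZL}. If $\alpha=1$ is known and repairs are minimal, the shape of the baseline can be estimated at the root-$n$ rate with an unspecified frailty distribution \cite{WQC}. Consistent estimators for an unknown repair effect, without frailty, are given in \cite{BBD}. The separation of event dependence from frailty is an older question. Lundberg \cite{Lundberg} and Feller \cite{Feller} observed that gamma mixing and linear contagion produce the same law; see also \cite{BN,HB}. The closest earlier work is that of Abbring, Chiappori and Pinquet \cite{ACP}. They studied the factor $\alpha^k$ with an unspecified time effect and unspecified heterogeneity, and gave identification results and tests of $\alpha=1$. We know of no earlier minimax rate for this model.

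We first show that a gamma frailty already forces the rate $n^{-1/4}$ for $\alpha$, under minimal repair or in the presence of a linear trend (Theorem \ref{th-gamma}). We then show that, under minimal repair, nothing more is lost by leaving the frailty distribution unspecified. On the classes $\Theta_L$ defined below, which impose no smoothness on the continuous baseline and no moment condition on the frailty, the minimax rate is exactly $n^{-1/4}$ (Corollary \ref{co-rates}). For bounded frailties and a bounded number of recorded events, we determine the rate near every parameter value (Theorem \ref{th-local}). Away from the zero-inflated Poisson processes, asymptotic normality at the root-$n$ rate is recovered for $\alpha$ (Theorem \ref{th-normal}).

The first lower bound is a perturbation of the Lundberg--Feller identity, and fourth-root rates are familiar from other problems with singular information \cite{Chen,RCBR}. The main work is the matching upper bound. It rests on two exact identities from which both the baseline and the frailty distribution have been eliminated. They start from a Laplace transform formula for one-event probabilities, of the kind used in \cite{ACP}. One of them is the self-distributive law of weighted quasi-arithmetic means \cite{Aczel}.

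Section \ref{s-model} describes the models and section \ref{s-lower} gives the lower bounds. The estimators are defined in section \ref{s-est}, and the identities are developed in section \ref{s-prelim}. Rates of consistency are established in section \ref{s-cons} and distributional properties in section \ref{s-dist}.

\section{Class of Dynamic Models with Frailties}
\label{s-model}

We observe $n$ independent and identically distributed units over the calendar period $[0,1]$. Given its frailty $Z\ge0$, the counting process $N$ of a unit has intensity
\begin{equation}
\label{general}
Z\,Y(s)\,\lambda_0[\mathcal E(s)]\,\alpha^{N(s-)}\exp\{X(s)\beta\}.
\end{equation}
Here $Y$ is the at-risk indicator, $\mathcal E$ the effective age, and $X$ the covariate process. Minimal repair means $\mathcal E(s)=s$.

Except in Theorem \ref{th-gamma}, we work with the minimal repair model in which $N$ has compensator
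\begin{equation}
\label{model}
Z\int_0^s\alpha^{N(v-)}\Lambda(dv),\qquad Z\sim G .
\end{equation}
The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Its scale has been absorbed into $Z$, so $\Lambda=\Lambda_0/\Lambda_0(1)$ for the cumulative baseline hazard $\Lambda_0$. Monitoring ends at time $1$ or at the $K$th event, where $3\le K\le\infty$. If $K=\infty$ we restrict to $\alpha\le1$, which prevents explosion. The parameter is $\theta=(\alpha,\Lambda,G)$. For $L\ge2$ put
\begin{align*}
\Theta_L&=\{\theta:\ L^{-1}\le\alpha\le L,\ \ G[L^{-1},L]\ge L^{-1}\},\\
\Theta_L^{(2)}&=\{\theta\in\Theta_L:\ \E Z^2\le L\}.
\end{align*}

Model (\ref{model}) accommodates time-constant covariates and an observed censoring time $\tau$. Suppose that $(Z,X,\tau)$ is determined at time zero, with any joint distribution. Erasing the events of the units with $\tau<1$ turns the minimal repair case of (\ref{general}) into (\ref{model}), with frailty $Z\Lambda_0(1)e^{X\beta}I\{\tau\ge1\}$. Our upper bounds then apply with $G$ the law of this variable.

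Define
\[
m_k(u)=\E\{Z^ke^{-uZ}\},\qquad V(u)=\frac{m_3(u)}{m_1(u)}-\left\{\frac{m_2(u)}{m_1(u)}\right\}^2 .
\]
Thus $V(u)$ is the variance of $Z$ given that the first event occurs when $\Lambda=u$. Let
\[
\Delta(\theta)=|\alpha-1|+V(1),\qquad r_n(\theta)=\frac1{n^{1/4}+n^{1/2}\Delta(\theta)} .
\]
We have $\Delta(\theta)=0$ exactly when $\alpha=1$ and $Z$ takes only one positive value, that is, when $N$ is a possibly zero-inflated Poisson process. Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $L$.

Three events are needed. With $\alpha=1$, unit baseline hazard, and a gamma frailty of mean one and variance $\delta$, the observable intensity is $\{1+\delta N(s-)\}/(1+\delta s)$. Up to the second event this is also the intensity of a model with no frailty and $\alpha=1+\delta$. Hence $\alpha$ is not identifiable when $K=2$.

\section{Lower Bounds}
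\label{s-lower}

We use the two-point argument. If the laws of the sample under two parameters are within total variation distance $1/2$, and the two targets differ by at least $2r$, then every estimator errs by at least $r$ with probability at least $1/4$ under one of them.

\begin{theo}
\label{th-gamma}
In (\ref{general}), let $Y\equiv1$ and $\alpha\in[1/2,1]$. Let $Z$ be gamma distributed with mean one and unknown variance in $[0,1]$, variance zero meaning no frailty. Consider either of the following settings:
\begin{itemize}
\item[(a)] repairs are minimal, there are no covariates, and $\lambda_0$ is unknown;
\item[(b)] $\mathcal E$ is computed by any fixed rule from the observed past and parameter-free randomization, and $X(s)=s$ with $\beta$ unknown.
\end{itemize}
There is a universal $c>0$ such that, for every $n$ and every estimator $T_n$,
\[
\sup\Pr\{|T_n-\alpha|\ge cn^{-1/4}\}\ge1/4 ,
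\]
the supremum being over the model. The same bound holds for $\Lambda_0(1/2)/\Lambda_0(1)$ in (a) and for $\beta$ in (b). In (a) the supremum may be restricted to two points of $\Theta_2^{(2)}$.
\end{theo}

\begin{proof}
Let $P_0$ be the unit rate Poisson process. For $0<\delta\le1/2$, let $P_\delta$ have frailty variance $\delta$ and conditional intensity $Z\exp\{\delta s-\delta N(s-)\}$, so that $\alpha=e^{-\delta}$. In (a) this corresponds to $\lambda_0(s)=e^{\delta s}$. In (b) it corresponds to $\lambda_0\equiv1$ and $\beta=\delta$, and the effective age carries no further information.

Write $k=N(s-)$ and $W=\int_0^se^{\delta v-\delta N(v-)}dv$. Replacing $Z$ by its posterior mean gives the observable intensity under $P_\delta$:
\[
h(s)=e^{\delta(s-k)}\frac{1+\delta k}{1+\delta W}\le e .
\]
We have $W\le e$ and $|W-s|\le e\delta(1+k)$. Therefore
\[
\log h=\{\log(1+\delta k)-\delta k\}-\{\log(1+\delta W)-\delta W\}+\delta(s-W)
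\]
satisfies $|\log h|\le C\delta^2(1+k)^2$. Since $h-1-\log h\le(e/2)(\log h)^2$ for $h\le e$, the Kullback--Leibler divergence from $P_0$ to $P_\delta$ is
\[
\E_0\int_0^1(h-1-\log h)\,ds\le C\delta^4 .
\]
Take $\delta=c'n^{-1/4}$ with $c'$ small. By Pinsker's inequality the two sample laws are within total variation distance $1/2$. Each target changes by at least a constant times $\delta$; in (a), $\Lambda_0(1/2)/\Lambda_0(1)=1/(1+e^{\delta/2})$. After normalization the frailty is $Z(e^\delta-1)/\delta$, so for small $c'$ both parameters in (a) belong to $\Theta_2^{(2)}$ by Chebyshev's inequality.
\end{proof}

The difficulty is not confined to zero frailty variance. The next result measures it at every model with bounded frailty.

\begin{theo}
\label{th-local}
Let $K<\infty$. There is $c=c(L,K)>0$ with the following property. For every $n$ and every $\theta\in\Theta_L$ with $G[0,L]=1$, there is $\tilde\theta\in\Theta_{2L}$, with $\tilde G[0,2L]=1$ and $c\,r_n(\tilde\theta)\le r_n(\theta)$, such that every estimator $T_n$ satisfies
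\[
\max_{\vartheta\in\{\theta,\tilde\theta\}}\Pr_\vartheta\{|T_n-\alpha(\vartheta)|\ge c\,r_n(\theta)\}\ge1/4 .
\]
The same holds for the estimation of $\Lambda$ in the supremum norm.
\end{theo}

\begin{proof}
Constants may here depend on $K$. Use $u=\Lambda(s)$ as the time scale, and put $z=\E Z^2/\E Z\in[L^{-2},L]$. For small $\delta>0$, replace $\alpha$ by $\alpha e^{-\delta}$, the unit baseline hazard by $e^{\delta zu}$, and $Z$ by $Z(1\pm\sqrt\delta)$ with an independent fair sign. After normalization this defines $\tilde\theta\in\Theta_{2L}$, with $\tilde G[0,2L]=1$ and
\[
\tilde\Lambda=(e^{\delta z\Lambda}-1)/(e^{\delta z}-1).
\]
Both $|\tilde\alpha-\alpha|$ and $\|\tilde\Lambda-\Lambda\|_\infty$ are at least $c\delta$. Odd powers of $\sqrt\delta$ cancel in $\tilde m_k(1)$, so $\Delta(\tilde\theta)=\Delta(\theta)+O(\delta)$.

A record consists of $k\le K$ times $u_1<\dots<u_k$. Monitoring ends at $T=1$ if $k<K$, and at $T=u_K$ otherwise. Given $Z=y$, the unperturbed density is
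\[
p_0(y)=y^k\alpha^{k(k-1)/2}e^{-yW},\qquad W=\int_0^T\alpha^{N(u-)}du .
\]
The perturbed density, averaged over the sign, is $p_\delta(y)=p_0(y)\{1+\delta S(y)\}+O(\delta^2)$, uniformly in the record and in $y\le L$, where
\begin{align*}
S(y)={}&\tfrac12\{(k-yW)^2-k\}-\Big\{\tfrac12k(k-1)-y\int_0^TN(u-)\alpha^{N(u-)}du\Big\}\\
&+z\Big\{\sum_ju_j-y\int_0^Tu\,\alpha^{N(u-)}du\Big\}.
\end{align*}
At $\alpha=1$ we have $W=T$ and $\int_0^TN(u-)du=kT-\sum_ju_j$, so
\[
S(y)=(z-y)\Big(\sum_ju_j-yT^2/2\Big).
\]
Consequently $p_0(y)S(y)=y(z-y)g(y)+O(|\alpha-1|)$, where $g$ has a bounded derivative on $[0,L]$. This includes $k=0$, when the sum is empty. Because $\E\{Z(z-Z)\}=0$,
\[
|\E\{Z(z-Z)g(Z)\}|\le C\,\E\{Z(Z-z)^2\}\le CV(0)\le Ce^LV(1).
\]
The last step holds because the laws with variances $V(0)$ and $V(1)$ have density ratio at most $e^L$.

The marginal densities of a record thus differ by at most $C\delta\{\Delta(\theta)+\delta\}$. The unperturbed one is bounded below, and the space of records has finite measure. Hence the $\chi^2$ divergence for one unit is at most $C\delta^2\{\Delta(\theta)+\delta\}^2$. Take $\delta=c'r_n(\theta)$ with $c'$ small and apply the two-point argument. Since $\delta\le n^{-1/4}$, the rates $r_n(\theta)$ and $r_n(\tilde\theta)$ are comparable.
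\end{proof}

\section{Semiparametric Estimators}
\label{s-est}

Let $S_1,S_2,S_3$ be the first three event times, with $S_j=\infty$ if the $j$th event does not occur in $[0,1]$. Denote their law by $P_\theta$ and their empirical law by $\mathbb P_n$. Let $d(P,\tilde P)$ be the supremum of $|P(A)-\tilde P(A)|$ over products $A$ of three intervals in $[0,\infty]$. These sets form a Vapnik--Chervonenkis class. The maximal inequality for such classes \cite[Chapter 19]{vdV} and the bounded differences inequality give a universal $C_0$ such that
\begin{equation}
\label{vc}
\Pr_\theta\{\sqrt n\,d(\mathbb P_n,P_\theta)>C_0+t\}\le e^{-2t^2},\qquad t>0 .
\end{equation}

We use the minimum distance method \cite{Wolf}. Let $\hat\theta=(\hat\alpha,\hat\Lambda,\hat G)$ minimize $d(\mathbb P_n,P_\theta)$ over $\Theta_L$ to within $1/n$. When $\Lambda$ is to be estimated, minimize over $\Theta_L^{(2)}$ instead. The distribution functions of the $P_\theta$ are continuous, so a measurable choice can be made from a countable $d$-dense subset. If the true parameter is in the class used, then
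\begin{equation}
\label{md}
d(P_{\hat\theta},P_\theta)\le2d(\mathbb P_n,P_\theta)+1/n .
\end{equation}
It remains to convert this into a bound on the parameters.

\section{Preliminaries for Asymptotics}
\label{s-prelim}

Throughout, $\theta,\tilde\theta\in\Theta_L$, and a tilde marks quantities computed from $\tilde\theta$. We write
\[
a=\alpha-1,\qquad b=\tilde\alpha-1,\qquad d=d(P_\theta,P_{\tilde\theta}).
\]

\subsection{An Observable Time Scale}

For $k\ge1$ and $u>0$,
\begin{equation}
\label{mbounds}
L^{-k-1}e^{-Lu}\le m_k(u)\le\{k/(eu)\}^k,\qquad m_k'=-m_{k+1}.
\end{equation}
Put $\ell(u)=\int_1^um_1(w)\,dw$. The function
\[
H(s)=-P_\theta(s<S_1\le1)=\ell(\Lambda(s))
\]
is an observable time scale. With $c_0=L^{-2}e^{-L}/4$, the inverse $\ell^{-1}$ maps $[-2c_0,0]$ into $[1/2,1]$. We work only in this window, which is why no moments of $Z$ are needed.

For $x$ in the window, choose $s_x$ with $H(s_x)=x$. For $o\le x\le y$ in the window, let $v_0,v,u$ be their images under $\ell^{-1}$. Write
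\[
v*u=v+\alpha(u-v)=\alpha u-av .
\]
Conditioning on $Z$ and integrating over the event times gives
\begin{align*}
Q(x,y)&:=P_\theta(s_x<S_1\le s_y<S_2)=\int_v^um_1(w*u)\,dw,\\
R(x,y)&:=P_\theta(s_o<S_1\le s_x<S_2\le s_y<S_3)\\
&\phantom{:}=\alpha\int_{v_0}^v\!\int_v^um_2\big(w_1*(w_2*u)\big)\,dw_2\,dw_1 .
\end{align*}
We suppress the dependence of $R$ on the origin $o$. We also have
\begin{equation}
\label{B}
Q(x,y)=\int_x^yB(x',y)\,dx',\qquad B(x,y)=\frac{m_1(v*u)}{m_1(v)} .
\end{equation}
By (\ref{mbounds}), the derivatives of any fixed order of $Q$, $R$ and $B$, in $o,x,y$ and $\alpha$, are bounded uniformly over $\Theta_L$. We write $\partial_1,\partial_2$ for derivatives in the first and second arguments.

For arguments in $[-c_0,0]$,
\begin{equation}
\label{close}
|Q-\tilde Q|+|R-\tilde R|\le Cd .
\end{equation}
This is trivial if $d>c_0$. Otherwise $|\tilde H(s_x)-x|\le d$, so $\tilde H(s_x)$ is in the window, and $Q(x,y)$ is within $d$ of $\tilde Q(\tilde H(s_x),\tilde H(s_y))$. Now use the Lipschitz property of $\tilde Q$. The argument for $R$ is the same.

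\subsection{Two Identities}

Let $o$ be one of the two origins $o_1=-c_0$ and $o_2=-c_0/2$, and let
\[
\T_o=\{(x,y):o\le x\le y\le o+\varepsilon\}.
\]
On $\T_o$ we have $Q(x,x)=0$ and $\partial_2Q=1+O(\varepsilon)$. Fix $\varepsilon\le c_0/(8L)$, depending only on $L$, so small that
\begin{equation}
\label{jac}
(2L)^{-1}\le1+t\,\partial_2Q\le2L\quad\text{on }\T_o,\qquad L^{-1}-1\le t\le L-1 .
\end{equation}
With $f=m_1\circ\ell^{-1}$, we also require that $\varepsilon|f'(o_2)|\le f(o_2)/2$ throughout $\Theta_L$. For $t$ as in (\ref{jac}), define functions on $\T_o$ by
\begin{align*}
\Gamma_1(t)&=Q\big(o,y+tQ(x,y)\big)-Q\big(x,y+tQ(x,y)\big)+tR(x,y),\\
\Gamma_2(t)&=Q\big(o,y+tQ(x,y)\big)-Q\big(x+tQ(o,x),\,y+tQ(o,y)\big),
\end{align*}
and put $\Gamma=(\Gamma_1,\Gamma_2)$. By (\ref{jac}), all pairs of arguments are correctly ordered and lie in $[o,o+c_0/4]$. Observe that $\Gamma$ is determined by the observable law.

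We use the divided differences
\[
\Gamma[0,b]=\frac{\Gamma(b)-\Gamma(0)}b,\qquad\Gamma[0,a,b]=\frac{\Gamma[0,b]-\Gamma[0,a]}{b-a},
\]
extended by continuity. The second is an average of $\frac12\partial_t^2\Gamma(t)$ over the convex hull of $0,a,b$, with weights that do not depend on $(x,y)$. It does not involve $R$.

\begin{prop}
\label{pr-id}
For every $\theta\in\Theta_L$, $\Gamma[0,a]=0$ on $\T_o$.
\end{prop}

\begin{proof}
By continuity in $\alpha$ we may assume $a\ne0$. Integrating the formula for $Q$ gives
\begin{equation}
\label{mean}
M(x,y):=y+aQ(x,y)=\ell(v*u).
\end{equation}
Since $w_1*(w_2*u)=\alpha^2u-\alpha aw_2-aw_1$, integration over $w_2$ gives
\begin{align*}
aR(x,y)&=\int_{v_0}^v\big\{m_1(w_1*u)-m_1(w_1*(v*u))\big\}\,dw_1\\
&=\{Q(o,y)-Q(x,y)\}-\{Q(o,M(x,y))-Q(x,M(x,y))\}.
\end{align*}
This says that $\Gamma_1(a)=\Gamma_1(0)$.

Next, $v_0*(v*u)=(v_0*v)*(v_0*u)$. By (\ref{mean}),
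\[
M(o,M(x,y))=M(M(o,x),M(o,y)).
\]
Substitute the definition of $M$, cancel $y$, and divide by $a$. The result is $\Gamma_2(a)=Q(o,y)-Q(x,y)=\Gamma_2(0)$.
\end{proof}

For $b$ near zero, $\Gamma[0,b]$ involves derivatives of $Q$, which (\ref{close}) does not control at order $d$. Integration against a test function removes this loss.

\begin{lemm}
\label{le-weak}
Let $\varphi=(\varphi_1,\varphi_2)$ be $C^1$ on $\T_o$ and vanish on its boundary. There is a linear functional $\D=\D_{Q,b,\varphi}$ on pairs of bounded Borel functions, of norm at most $C\|\varphi\|_{C^1}$ for the supremum norm, such that
\begin{equation}
\label{lin}
(b-a)\int_{\T_o}\varphi\cdot\Gamma[0,a,b]=\D(Q-\tilde Q,R-\tilde R)+O\big(\|\varphi\|_\infty\,d\,\|Q-\tilde Q\|_{C^2}\big).
\end{equation}
In particular, the left side is at most $C\|\varphi\|_{C^1}d$ in absolute value. The functional $\D$ is continuous, in operator norm, in $(Q,b,\varphi)\in C^3\times\mathbb R\times C^1$.
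\end{lemm}

\begin{proof}
Applying Proposition \ref{pr-id} to both parameters gives
\[
(b-a)\Gamma[0,a,b]=\Gamma[0,b]-\tilde\Gamma[0,b]=\int_0^1(\partial_t\Gamma-\partial_t\tilde\Gamma)(rb)\,dr .
\]
Apart from $R$, each term of $\partial_t\Gamma$ has the form $\pm A\,(\partial_iQ)\circ\Phi$. Here $A$ is one of $Q(x,y)$, $Q(o,x)$, $Q(o,y)$, and $\Phi$ is one of the three pairs of arguments in the definition of $\Gamma$.

Put $q=Q-\tilde Q$. The differences $A-\tilde A$ and $\Phi-\tilde\Phi$ are linear in $q$, and are $O(d)$ by (\ref{close}). By Taylor's formula, $A\,(\partial_iQ)\circ\Phi-\tilde A\,(\partial_i\tilde Q)\circ\tilde\Phi$ equals
\[
A\,(\partial_iq)\circ\Phi+(A-\tilde A)\,(\partial_iQ)\circ\Phi+A\,\{(\nabla\partial_iQ)\circ\Phi\}\cdot(\Phi-\tilde\Phi)+O(d\|q\|_{C^2}).
\]
Of the three linear terms, only the first contains a derivative of $q$. In every case that occurs,
\[
(\partial_iq)\circ\Phi=\frac{\partial_i(q\circ\Phi)}{\partial_i\Phi_i},
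\]
and the denominator is bounded below by (\ref{jac}). Multiply by the relevant component of $\varphi$ and integrate by parts. There is no boundary term, and no derivative of $q$ remains. Summing these linear terms and the term in $R-\tilde R$, and integrating over $r$, defines $\D$. This proves (\ref{lin}) and the norm bound.

By (\ref{jac}) we may change variables in each term, so that it becomes the integral of $q$ or $R-\tilde R$ against a density, either on a triangle or on its edge $x=o$. These densities are bounded, and they converge almost everywhere when $(Q,b,\varphi)$ converges. They therefore converge in $L^1$, which proves the continuity.
\end{proof}

We now examine the coefficient of $b-a$ in (\ref{lin}). Let $u_*=\ell^{-1}(-3c_0/4)$ and $V_*=V(u_*)$. For an independent copy $Z'$ of $Z$,
\begin{equation}
\label{cm}
m_1(u)^2V(u)=\tfrac12\E\{ZZ'(Z-Z')^2e^{-u(Z+Z')}\}.
\end{equation}
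This is nonincreasing in $u$, so $V(1)\le CV_*$.

\begin{lemm}
\label{le-coef}
\begin{itemize}
\item[(i)] On $\T_{o_1}$, $\ \Gamma_1[0,a,b]\ge(x-o_1)Q(x,y)^2(cV_*-C|a|)$.
\item[(ii)] On $\T_{o_2}$, $\ \|\Gamma[0,a,b]\|_{C^4}\le C(|a|+|b|+V_*)$.
\item[(iii)] Put $g=x-o_2$ and $h=y-x$. Let $\mu=m_2/m_1^2$ and $\omega=V/m_1^2$, evaluated at $\ell^{-1}(o_2)$. The coefficients of $gh^2$ in the Taylor expansions of $\Gamma_1[0,a,b]$ and $\Gamma_2[0,a,b]$ at $g=h=0$ are
\[
\kappa_1=\frac\alpha2(a\mu^2+\alpha\omega),\qquad\kappa_2=\frac\alpha2(b\mu^2-\tilde\alpha\omega).
\]
\end{itemize}
\end{lemm}

\begin{proof}
Recall that $f=m_1\circ\ell^{-1}$. Differentiation gives $f''=(V/m_1)\circ\ell^{-1}$. When $\alpha=1$,
\begin{equation}
\label{one}
B(x,y)=\frac{f(y)}{f(x)},\qquad Q(x,y)=f(y)\int_x^y\frac{dx'}{f(x')} .
\end{equation}
For general $\alpha$ these formulas hold with error $O(|a|)$ in any fixed $C^j$ norm.

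(i) By (\ref{B}),
\begin{equation}
\label{G1}
\partial_t^2\Gamma_1(t)=Q(x,y)^2\int_o^x\partial_2^2B\big(x',y+tQ(x,y)\big)\,dx' .
\end{equation}
For $o=o_1$ the second argument is at most $-3c_0/4$. There $f''\ge cV_*$, by the monotonicity of (\ref{cm}). Hence the integrand is at least $cV_*-C|a|$.

(ii) We have $\ell^{-1}(o_2)\ge u_*+c$. For $u\ge u_*+c$, the $j$th derivative of (\ref{cm}) is at most $C_jV_*$ in absolute value, because $r^je^{-cr}$ is bounded. So if $f_0$ is the tangent line of $f$ at $o_2$, then $\|f-f_0\|_{C^6}\le CV_*$ on $[o_2,o_2+\varepsilon]$. Also $f_0\ge c$ there, by the choice of $\varepsilon$. Put
\[
U(x,y)=\int_x^y\frac{dx'}{f_0(x')},\qquad Q_0(x,y)=f_0(y)U(x,y).
\]
By (\ref{one}), $\|Q-Q_0\|_{C^6}\le C(|a|+V_*)$ on $\T_{o_2}$.

The second derivative of $Q_0$ at $(x,y)$ in the direction $(p_1,p_2)$ is
\[
f_0'\,f_0(y)\left\{\frac{p_2}{f_0(y)}-\frac{p_1}{f_0(x)}\right\}^2 .
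\]
If $Q$ is replaced by $Q_0$ in $\Gamma$, each of the three composite terms therefore has the same second derivative $f_0'f_0(y)U(x,y)^2$ at $t=0$. Hence $\partial_t^2\Gamma(0)$ vanishes for $Q_0$. Since $\partial_t^2\Gamma(0)$ is a polynomial in values of $Q$ and its second derivatives, it follows that $\|\partial_t^2\Gamma(0)\|_{C^4}\le C(|a|+V_*)$. Finally, $\|\partial_t^2\Gamma(t)-\partial_t^2\Gamma(0)\|_{C^4}\le C|t|$.

(iii) From (\ref{B}),
\[
\partial_2B=-\frac{\alpha m_2(v*u)}{m_1(v)m_1(u)},\qquad
\partial_2^2B=\frac{\alpha\{\alpha m_3(v*u)m_1(u)-m_2(v*u)m_2(u)\}}{m_1(v)m_1(u)^3}.
\]
Through degree two, $B=1-(\nu_0+\nu_1g)h+\phi h^2/2$, where
\[
\nu_0=\alpha\mu,\qquad\nu_1=\alpha(\mu^2-\omega),\qquad\phi=\alpha(a\mu^2+\alpha\omega).
\]
Integrating gives, through degree three,
\[
Q=h-\tfrac12\nu_0h^2+e_1gh^2+e_2h^3,\qquad e_1=-\nu_1/2,\quad e_2=(\phi-\nu_1)/6 .
\]
By (\ref{G1}), $\kappa_1=\phi/2$.

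For $\Gamma_2$, write $T=1+t$. Substitution of the expansion of $Q$ shows that the coefficients of $gh^2$ in the two terms of $\Gamma_2(t)$ are, respectively,
\[
te_1+\tfrac12t\nu_0^2+3e_2T^2\qquad\text{and}\qquad3te_2+tT\nu_0^2+e_1T^3 .
\]
Their difference is a cubic in $t$. Its coefficient of $t^2$ is $3e_2-\nu_0^2-3e_1$, and its coefficient of $t^3$ is $-e_1$. Its divided difference at $0,a,b$ is therefore
\begin{align*}
\kappa_2&=3e_2-\nu_0^2-(3+a+b)e_1=\tfrac12\phi-\nu_0^2+\tfrac12(2+a+b)\nu_1\\
&=\tfrac12\alpha\{b\mu^2-(1+b)\omega\}.\qedhere
\end{align*}
\end{proof}

\section{Consistency Properties}
\label{s-cons}

The following inequality is the counterpart of Theorem \ref{th-local}.

\begin{theo}
\label{th-stab}
For all $\theta,\tilde\theta\in\Theta_L$,
\[
|\alpha-\tilde\alpha|\,\{\Delta(\theta)+\Delta(\tilde\theta)\}\le C\,d(P_\theta,P_{\tilde\theta}).
\]
In particular, $|\alpha-\tilde\alpha|^2\le C\,d(P_\theta,P_{\tilde\theta})$.
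\end{theo}

\begin{proof}
Apply Lemma \ref{le-weak} on $\T_{o_1}$, with $\varphi_1$ a fixed nonnegative bump function and $\varphi_2=0$. Lemma \ref{le-coef}(i) gives
\begin{equation}
\label{stepA}
|a-b|\,V_*\le C(d+|a-b|\,|a|).
\end{equation}
The same holds with the two parameters interchanged. Since $V(1)\le CV_*$, it suffices to prove that
\begin{equation}
\label{goal}
|a-b|(|a|+|b|)\le Cd .
\end{equation}
This statement is symmetric, so assume $a\ge b$. By Lemma \ref{le-coef}(iii),
\[
\kappa_1-\kappa_2=\frac\alpha2\{(a-b)\mu^2+(\alpha+\tilde\alpha)\omega\}.
\]
Both terms are nonnegative, the second because $V$ is a variance. Also $\mu\ge c$. Thus $|\kappa_1|+|\kappa_2|$ bounds $a-b$ and $\omega$ up to a constant. By the formula for $\kappa_1$ it then bounds $|a|$ as well, so
\begin{equation}
\label{kappa}
|a|+|b|\le C(|\kappa_1|+|\kappa_2|).
\end{equation}

Let $\chi_\eta$ be a smooth probability density supported in the interior of $\T_{o_2}$, within distance $\eta$ of the vertex $g=h=0$. For $F=\Gamma_j[0,a,b]$ we have $2\kappa_j=\partial_g\partial_h^2F(0,0)$. Integration by parts therefore gives
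\[
2|\kappa_j|\le C\eta\|F\|_{C^4}+\left|\int F\,\partial_g\partial_h^2\chi_\eta\right| .
\]
Multiply by $|a-b|$. Use Lemma \ref{le-coef}(ii) and (\ref{stepA}) for the first term, and Lemma \ref{le-weak} for the second. Together with (\ref{kappa}), this yields
\[
|a-b|(|a|+|b|)\le C\eta\,|a-b|(|a|+|b|)+C_\eta d,
\]
where $C$ does not depend on $\eta$. Choosing $\eta$ with $C\eta\le1/2$ proves (\ref{goal}).
\end{proof}

Any two parameters whose frailties are not identically zero lie in a common $\Theta_L$. Hence the first three events identify $\alpha$ for every such frailty distribution.

We turn to the baseline. The proof reduces to an approximate Jensen equation, a stability problem of the type introduced by Hyers \cite{Hyers}.

\begin{theo}
\label{th-base}
For all $\theta,\tilde\theta\in\Theta_L^{(2)}$,
\[
\|\Lambda-\tilde\Lambda\|_\infty\le C\{d(P_\theta,P_{\tilde\theta})+|\alpha-\tilde\alpha|\}.
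\]
\end{theo}

\begin{proof}
Let $\epsilon>d+|\alpha-\tilde\alpha|$. We may assume that $\epsilon$ is small. Now $m_1$ and $m_2$ are bounded on $[0,\infty)$, and $m_1$ is bounded below on bounded intervals. Put $F(u)=\int_0^um_1$, so that $P_\theta(S_1\le s)=F(\Lambda(s))$. The function $\xi=\tilde F^{-1}\circ F$ maps $[0,1]$ increasingly into $[0,2]$, and
\begin{equation}
\label{xi}
\xi(0)=0,\qquad\|\xi\circ\Lambda-\tilde\Lambda\|_\infty\le Cd,\qquad|\xi(1)-1|\le Cd .
\end{equation}

Define $q_\gamma(v,u)=\int_v^um_1\{w+\gamma(u-w)\}\,dw$ for $v\le u$. This is Lipschitz in $(\gamma,v,u)$ on bounded sets, and
\[
q_\alpha(\Lambda(s),\Lambda(s'))=P_\theta(s<S_1\le s'<S_2).
\]
Choose $\gamma\in[L^{-1},L]$ with $\gamma\ne1$ and $|\gamma-\alpha|\le\epsilon$. By (\ref{xi}),
\[
|q_\gamma(v,u)-\tilde q_\gamma(\xi(v),\xi(u))|\le C\epsilon,\qquad0\le v\le u\le1 .
\]
With $W=v+\gamma(u-v)$ we have $(\gamma-1)q_\gamma(v,u)=F(W)-F(u)$, and similarly for $\tilde q_\gamma$. Using $F=\tilde F\circ\xi$ and $\tilde F'\ge c$, we obtain, whenever $W\le1$,
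\[
|\xi(W)-\xi(v)-\gamma\{\xi(u)-\xi(v)\}|\le C|\gamma-1|\epsilon .
\]

Put $p=\min(\gamma,1/\gamma)\in[L^{-1},1)$ and $\zeta(u)=\xi(u)-u\xi(1)$. If $\gamma>1$, solve for $u$ in terms of $v$ and $W$. In either case,
\[
|\zeta(pu+(1-p)v)-p\zeta(u)-(1-p)\zeta(v)|\le C(1-p)\epsilon,\qquad0\le v\le u\le1,
\]
and $\zeta(0)=\zeta(1)=0$. Let $|\zeta|$ attain its maximum $\bar\zeta$ at $t$.

If $t\le p$, take $v=0$ and $u=t/p$ to get $\bar\zeta\le p\bar\zeta+C(1-p)\epsilon$. If $t>p$, take $u=1$ and $v=(t-p)/(1-p)$ to get $\bar\zeta\le(1-p)\bar\zeta+C\epsilon$. In both cases $\bar\zeta\le C\epsilon$, and (\ref{xi}) completes the proof.
\end{proof}

\begin{coro}
\label{co-rates}
For every $n$ and $\theta\in\Theta_L$,
\[
\{\E_\theta(\hat\alpha-\alpha)^2\}^{1/2}\le C\,r_n(\theta).
\]
For $\theta\in\Theta_L^{(2)}$, the estimator computed over $\Theta_L^{(2)}$ satisfies this bound and also
\[
\{\E_\theta\|\hat\Lambda-\Lambda\|_\infty^2\}^{1/2}\le C\,r_n(\theta).
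\]
For every $K\ge3$, the minimax root mean squared errors for $\alpha$ over $\Theta_L$, and for $\Lambda$ over $\Theta_L^{(2)}$, are of exact order $n^{-1/4}$.
\end{coro}

\begin{proof}
Put $D_n=2\sqrt n\,d(\mathbb P_n,P_\theta)+1$, which has a bounded second moment by (\ref{vc}). By (\ref{md}) and Theorem \ref{th-stab},
\[
|\hat\alpha-\alpha|\le C\min\left\{\frac{\sqrt{D_n}}{n^{1/4}},\frac{D_n}{\sqrt n\,\Delta(\theta)}\right\}\le CD_nr_n(\theta).
\]
Since $\Delta$ is bounded on $\Theta_L$, we have $n^{-1/2}\le Cr_n(\theta)$. Theorem \ref{th-base} now gives the bound for $\hat\Lambda$. The last assertion follows from $r_n\le n^{-1/4}$ and Theorem \ref{th-gamma}(a).
\end{proof}

\section{Distributional Properties}
\label{s-dist}

Confidence sets can be valid at every sample size and still follow the rate $r_n(\theta)$, without knowledge of $\Delta(\theta)$.

\begin{coro}
Fix $t>0$ and let
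\[
\mathcal C_n=\{\tilde\alpha:\ \tilde\theta\in\Theta_L,\ \sqrt n\,d(\mathbb P_n,P_{\tilde\theta})\le C_0+t\}.
\]
For every $n$ and $\theta\in\Theta_L$, with probability at least $1-e^{-2t^2}$, the set $\mathcal C_n$ contains $\alpha$ and has diameter at most $C(1+t)r_n(\theta)$.
\end{coro}

\begin{proof}
Outside the event in (\ref{vc}), $\theta$ satisfies the constraint. Every $\tilde\theta$ that satisfies it then has $d(P_\theta,P_{\tilde\theta})\le2(C_0+t)/\sqrt n$. Apply Theorem \ref{th-stab}.
\end{proof}

When $\Delta(\theta)>0$, one correction of $\hat\alpha$ gives a normal limit. Use the origin $o_2$, and put
\[
\chi=gh(\varepsilon-g-h),\qquad\varphi=\chi\,\Gamma[0,a,a],\qquad J=\int_{\T_{o_2}}\chi\,\big|\Gamma[0,a,a]\big|^2 .
\]
Let $\D=\D_{Q,a,\varphi}$ be the functional of Lemma \ref{le-weak}. Let $\hat Q,\hat R,\hat\varphi,\hat J,\hat\D$ be the same objects computed from $\hat\theta$. Let $Q_n,R_n$ be the empirical frequencies of the events defining $Q,R$, with $s_x$ replaced by
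\[
s_{n,x}=\inf\{s\ge0:-\mathbb P_n(s<S_1\le1)\ge x\}.
\]
Define
\[
\check\alpha=\hat\alpha-\hat J^{-1}\hat\D(Q_n-\hat Q,R_n-\hat R),
\]
with $\check\alpha=\hat\alpha$ if $\hat J=0$.

\begin{theo}
\label{th-normal}
For each fixed $\theta\in\Theta_L$ with $\Delta(\theta)>0$, $\sqrt n(\check\alpha-\alpha)$ converges in distribution to a normal law with mean zero and finite positive variance.
\end{theo}

\begin{proof}
Take $b=a$ in Lemma \ref{le-coef}(iii). If $\kappa_1=\kappa_2=0$, then $\omega=a=0$, and (\ref{cm}) gives $\Delta(\theta)=0$. Hence $J>0$.

By Corollary \ref{co-rates}, (\ref{md}) and (\ref{close}), the quantities $\hat\alpha-\alpha$, $\|\hat Q-Q\|_\infty$ and $\|\hat R-R\|_\infty$ are $O_p(n^{-1/2})$. All derivatives of $\hat Q$ are uniformly bounded, so the Arzel\`a--Ascoli theorem shows that $\hat Q\to Q$ in probability in every $C^j$ norm. Thus $\hat\varphi\to\varphi$ in $C^1$, $\hat J\to J$, and $\hat\D\to\D$ in operator norm, all in probability.

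Apply (\ref{lin}) to the pair $(\hat\theta,\theta)$ with test function $\hat\varphi$. It gives
\[
\hat\alpha-\alpha=-J^{-1}\D(\hat Q-Q,\hat R-R)+o_p(n^{-1/2}).
\]

Write $\mathbb G_n=\sqrt n(\mathbb P_n-P_\theta)$ and $I_x=I\{s_x<S_1\le1\}$. The empirical process on rectangles is asymptotically equicontinuous in $L^2(P_\theta)$ \cite[Chapter 19]{vdV}. On the scale $H$, the three event times have continuous distributions in the window. Therefore, uniformly for arguments in $[-c_0/2,-c_0/4]$,
\[
\sqrt n\{H(s_{n,x})-x\}=\mathbb G_nI_x+o_p(1).
\]
Since $Q$ is smooth, it follows that, uniformly,
\[
\sqrt n(Q_n-Q)(x,y)=\mathbb G_n\big[I\{s_x<S_1\le s_y<S_2\}+\partial_1Q\,I_x+\partial_2Q\,I_y\big]+o_p(1).
\]
The same expansion holds for $R_n$, with one quantile term for each of $o,x,y$. Combining these expansions,
\[
\sqrt n(\check\alpha-\alpha)=-J^{-1}\sqrt n\,\D(Q_n-Q,R_n-R)+o_p(1)=\mathbb G_n\psi+o_p(1).
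\]
The function $\psi$ is bounded, because $\D$ is integration against finite measures. The central limit theorem applies.

To see that the variance is positive, replace $\alpha$ by $\alpha+t$ within $\Theta_L$, keeping $\Lambda$ and $G$ fixed. The scale $H$ is unchanged, and (\ref{lin}) shows that the mean of $\psi$ changes by $t+o(t)$. These laws of $(S_1,S_2,S_3)$ are mutually absolutely continuous, so $\psi$ is not almost surely constant.
\end{proof}

Under minimal repair with accumulation factor $\alpha^k$, the root-$n$ rate of \cite{Pena} for $\alpha$ thus survives an unspecified frailty wherever $\Delta>0$. Near the zero-inflated Poisson processes it cannot hold uniformly when $K<\infty$, nor near the Poisson process when all events are recorded. The latter is the null model for a test of event dependence and heterogeneity together.

Our upper bounds are limited to minimal repair and to this accumulation factor. We have not treated the estimation of $\beta$, the efficiency of $\check\alpha$, or the computation of $\hat\theta$. We also leave open whether the bound of Theorem \ref{th-gamma}(b) is attained for other repair schemes.

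\end{document}
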